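\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\title{On conic minimizing directions in\\ polyhedral convex set optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution of an unbounded polyhedral convex set optimization problem consists of points and directions. Hey and L\"ohne proposed to compare directions by the closed conic hulls of their values, but found that this comparison is not convex and that solutions can fail to exist. We ask which sets of minimizing directions arise in this way and which part of the objective space they reach. The two answers are very different. The cones of the minimizing directions always fill a polyhedral convex cone, which we describe explicitly. This yields a necessary and sufficient condition for the existence of solutions and a finite solution method based on linear programming, without assumptions on the ordering cone or the upper image. Strictly more problems are solvable than under the usual solution concept. On the other hand, already for a three-dimensional objective space, the minimizing directions can meet a face of the domain in the cone over an arbitrary bounded semialgebraic set, and deciding whether they meet a given hyperplane is complete for the existential theory of the reals. For a two-dimensional objective space they form a semilinear set under the standard assumptions.

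\medskip
\noindent
{\bf Keywords:} set optimization, solution concepts, solution methods, linear fractional programming, semialgebraic sets

\medskip
\noindent{\bf MSC 2020 Classification: 90C29, 90C05, 90C32, 14P10}
\end{abstract}

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^q$ be a set-valued mapping whose graph $\gr F$ is a nonempty convex polyhedron, and let $C\subseteq\R^q$ be a polyhedral convex cone. We study the {\em polyhedral convex set optimization problem}
\begin{equation}\label{P}
 \text{minimize } F(x)+C \text{ with respect to } \supseteq \text{ subject to } x\in\R^n. \tag{P}
\end{equation}
Its {\em upper image} is the convex polyhedron $\P:=\bigcup_{x\in\R^n}F(x)+C$. In the complete lattice approach \cite{HeydeLoehne}, a solution has to generate $\P$ and has to consist of minimizers. For bounded problems, finitely many points suffice \cite{LS}. Unbounded problems also require directions. These are evaluated by the {\em recession mapping} $G$, whose graph is the recession cone $0^+\gr F$.

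Hey and L\"ohne \cite{HL} considered two ways of comparing directions. The first one uses the sets $G(x)+C$. We call the resulting solutions \cite[Definition 13]{HL} {\em ordinary}. A direction, however, contributes to $\P$ only through the cone
\begin{equation}\label{Gamma}
 \Gamma(x):=\cl\cone G(x)+C .
\end{equation}
The second way is therefore to call a direction $x$ minimizing if $\Gamma(x)$ is maximal with respect to inclusion \cite[Definition 16]{HL}. We speak of {\em conic} minimizing directions and {\em conic} solutions. It is shown in \cite{HL} that a conic solution can exist when an ordinary one does not, but also that it can fail to exist. As $\Gamma$ is not a convex mapping, no solution method was obtained, and nonlinear scalar problems appeared to be needed.

Since then, L\"ohne has developed a complete theory of ordinary solutions. Their existence is characterized in \cite{Lexist} and, by means of the {\em natural ordering cone} $K$, in \cite{Lnat}: they exist if and only if $K=G(0)+C$. Finite methods for this case are given in \cite{Lmethod,Ldesign}. For other problems, \cite[Section 5]{Lnat} suggests enlarging the cone which defines minimality. To our knowledge, conic solutions have not been investigated further.

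In this article we ask what the set $M$ of conic minimizers looks like, both in the objective space and in the variable space. In the objective space, convexity reappears. We prove that
\[
 \bigcup_{x\in M}\Gamma(x)
\]
is always a polyhedral convex cone (Theorem~\ref{thm_union}). It is the upper image of $G$ under some additional linear constraints, which can be determined from an inequality description of the problem. A conic solution exists if and only if this cone equals $0^+\P$. In that case one can be computed by finitely many linear programs and polyhedral projections, and it is rational for rational data (Theorem~\ref{thm_sol}). The criterion covers every problem with an ordinary solution, as well as problems which have no ordinary minimizer at all. It cannot be expressed by the three cones $G(0)+C$, $K$ and $0^+\P$ of the known theory.

Our method follows the optimizer design principle of \cite{Ldesign}, which prescribes elements of the objective value one after another. The finiteness result \cite[Theorem 5.2]{Ldesign} needs a polyhedral convex graph and $K=G(0)+C$. The graph of $\Gamma$ is in general neither convex nor closed, and we assume nothing about $K$. The main observation is that the subproblems nevertheless become polyhedral as soon as $K$ itself is prescribed.

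In the variable space, the nonlinearity is as strong as it can be. For $q=3$ and $C=\R^3_+$, every semialgebraic subset of a cube occurs in a cross-section of a face of $\dom G$ as the set of conic minimizers (Theorem~\ref{thm_univ}). This is a universality theorem in the spirit of Mn\"ev \cite{Mnev}. The proof passes through multiple objective linear fractional programming, see \cite{KS}, and yields the same statement for efficient sets of such programs. Nothing of this kind happens for ordinary minimizers or, under the assumptions of \cite{HL}, for $q=2$.

\section{Preliminaries}

We write $\cone Y$ for the smallest convex cone containing $Y\cup\{0\}$. An {\em H-representation} describes a convex polyhedron by linear inequalities, a {\em V-representation} by generating points and directions, and a {\em P-representation} by linear inequalities with auxiliary variables. Passing from the last one to the first two is a {\em polyhedral projection} problem, which is equivalent to a vector linear program \cite{LW}.

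A set is {\em semialgebraic} ({\em semilinear}) if it is a finite Boolean combination of solution sets of polynomial (affine) inequalities. Both classes are closed under projections, by the Tarski--Seidenberg theorem \cite{BCR} and by Fourier--Motzkin elimination, respectively. Hence quantifiers may be used in their descriptions.

We set $H(x):=G(x)+C$. The graph of $H$ is a polyhedral convex cone, say
\begin{equation}\label{Hrep}
 \gr H=\{(x,y)\in\R^n\times\R^q\mid Ax+By\ge0\},
\end{equation}
where $A$ and $B$ have rows $A_i$ and $B_i$, $i=1,\dots,m$. In particular,
\[
 H(x)+H(x')\subseteq H(x+x')\qquad\text{and}\qquad H(sx)=sH(x)\quad\text{for } s>0.
\]
Three polyhedral convex cones $D\subseteq K\subseteq R$ are attached to \eqref{P}:
\[
 D:=H(0),\qquad K:=\{y\mid\exists x:\ 0\in H(x),\ y\in H(x)\},\qquad R:=\bigcup_{x\in\R^n}H(x).
\]
We have $R=0^+\P$ and $0^+F(x)=G(0)$ for $x\in\dom F$, see \cite[Propositions 2 and 3]{HL}. The cone $K$ is the natural ordering cone \cite{Lnat} of $F(\cdot)+C$. We denote its lineality space by $L:=K\cap(-K)$. The mapping $\Gamma$ in \eqref{Gamma} is only considered on $\dom G$.

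\begin{proposition}\label{prop_Gamma}
For $x\in\dom G$ we have
\[
 \Gamma(x)=\bigcup_{s\ge0}H(sx)=\cone G(x)+D=\cl\cone H(x).
\]
In particular, $D\subseteq\Gamma(x)\subseteq R$, and a vector $y\notin D$ belongs to $\Gamma(x)$ if and only if $ty\in H(x)$ for some $t>0$. The cone $\Gamma(x)$ is polyhedral and has at most $(m+2)^{q+1}$ nonempty faces.
\end{proposition}
\begin{proof}
The set $N:=\bigcup_{s\ge0}G(sx)$ is a projection of a polyhedral convex cone and contains $G(x)$ and $G(0)$. Hence it contains $\cl\cone G(x)$ and $\cone G(x)+G(0)$. Conversely, $N=G(0)\cup\bigcup_{s>0}sG(x)$ is contained in both sets, because for $y\in G(x)$ every $g\in G(0)$ is the limit of $g+sy\in G(sx)$ as $s\downarrow0$. Adding $C$ gives the first two equations. The third one follows by applying the same argument to $H$.

Thus $\Gamma(x)$ is a projection of $\{(s,y)\in\R^{1+q}\mid s\ge0,\ sAx+By\ge0\}$. Each nonempty face of this cone arises by turning at most $q+1$ of its $m+1$ inequalities into equations, and a projection does not increase the number of faces.
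\end{proof}

A pair of finite sets $\emptyset\ne\bar X\subseteq\dom F$ and $\hat X\subseteq\dom G\setminus\{0\}$ is a {\em finite infimizer} if
\begin{equation}\label{inf}
 \P=\conv\bigcup_{x\in\bar X}F(x)+\cone\bigcup_{x\in\hat X}G(x)+C.
\end{equation}
Given a cone $C'$, we call $\bar x\in\dom F$ a {\em $C'$-minimizer} of $F$ if there is no $x$ with $F(x)+C'\supsetneq F(\bar x)+C'$. A finite infimizer is an {\em ordinary solution} if $\bar X$ and $\hat X$ consist of $C$-minimizers of $F$ and $G$, respectively. The following is a reformulation of \cite[Definition 16]{HL}.

\begin{definition}
An element $\hat x\in\dom G$ is a {\em conic minimizer} if there is no $x\in\dom G$ with $\Gamma(x)\supsetneq\Gamma(\hat x)$. The set of conic minimizers is denoted by $M$, and its nonzero elements are the {\em conic minimizing directions}. A finite infimizer $(\bar X,\hat X)$ is a {\em conic solution} if $\bar X$ consists of $R$-minimizers of $F$ and $\hat X\subseteq M$.
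\end{definition}

In \cite{HL}, $C$ is pointed and has nonempty interior, and $\P$ contains no line. As we do not assume this, we include a proof of the following variant of \cite[Proposition 8]{HL}.

\begin{proposition}\label{prop_inf}
Condition \eqref{inf} is equivalent to
\[
 \P=\conv\bigcup_{x\in\bar X}F(x)+R\qquad\text{and}\qquad R=D+\sum_{x\in\hat X}\Gamma(x).
\]
\end{proposition}
\begin{proof}
Every nonempty value of $F$ is the sum of a polytope and $G(0)$. Hence so is $Q:=\conv\bigcup_{x\in\bar X}F(x)$. Let $N:=D+\sum_{x\in\hat X}\Gamma(x)$. By Proposition~\ref{prop_Gamma}, the right-hand side of \eqref{inf} equals $Q+N$. This is a convex polyhedron with recession cone $N$, whereas $0^+\P=R$.
\end{proof}

We also need the known existence result. Note that $K=D$ holds if and only if there is no $x$ with $H(x)\supsetneq H(0)$.

\begin{theorem}[{\cite[Propositions 2.3 and 3.2, Theorem 3.3]{Lexist}}]\label{thm_known}
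Problem \eqref{P} has an ordinary solution if and only if $K=D$. If $K\neq D$, then $F$ has no $C$-minimizer. If $K=D$, then every $y\in\P$ belongs to $F(\bar x)+C$ for some $C$-minimizer $\bar x$ of $F$. Such a point is obtained from one linear program, which is rational if $F$, $C$ and $y$ are rational.
\end{theorem}

\section{Existence and computation of conic minimizers}

We begin with a necessary condition. Its proof uses the same perturbation as the last part of the proof of \cite[Proposition 3.2]{Lexist}.

\begin{proposition}\label{prop_K}
Every $\hat x\in M$ satisfies $K\subseteq\Gamma(\hat x)$. Moreover, $K=\Gamma(z)$ for some $z\in\dom G$.
\end{proposition}
\begin{proof}
Let $y\in K$, choose $x$ with $0,y\in H(x)$, and let $\hat y\in H(\hat x)$. For $s>0$ we have $H(\hat x)\subseteq H(\hat x+sx)$, and $\hat x\in M$ implies $\Gamma(\hat x+sx)=\Gamma(\hat x)$. Hence $\hat y+sy\in\Gamma(\hat x)$. Dividing by $s$ and letting $s\to\infty$, we obtain $y\in\Gamma(\hat x)$.

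Let $y_1,\dots,y_k$ generate $K$ and choose $x_j$ with $0,y_j\in H(x_j)$. For $z:=x_1+\dots+x_k$ we get $\{0,y_1,\dots,y_k\}\subseteq H(z)\subseteq K$, and so $\Gamma(z)=K$.
\end{proof}

For a finite set $Y\subseteq\R^q$, the constraint $Y\subseteq\Gamma(x)$ means that $H(x)$ contains a positive multiple of every $v\in Y\setminus D$. This is not a closed condition. We relax it by allowing the multiple to be zero, and define
\[
 U(Y):=\{y\in\R^q\mid \exists x\in\R^n\ \exists (t_v)\ge0:\ y\in H(x),\ t_vv\in H(x)\text{ for all } v\in Y\setminus D\}.
\]
This is a P-representation of a polyhedral convex cone. The next result shows that the relaxation only adds vectors of $K$.

\begin{proposition}\label{prop_U}
For every finite set $Y\subseteq\R^q$,
\begin{equation}\label{U1}
 U(Y)=K\cup\bigcup\{\Gamma(x)\mid x\in\dom G,\ Y\subseteq\Gamma(x)\}.
\end{equation}
If $Y\not\subseteq K$, then the lineality space of $U(Y)$ is $L$.
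\end{proposition}
\begin{proof}
Taking all $t_v=0$ shows $K\subseteq U(Y)$. If $Y\subseteq\Gamma(x)$, then $H(x)\subseteq U(Y)$ and hence $\Gamma(x)=\cl\cone H(x)\subseteq U(Y)$. Conversely, let $y\in U(Y)$ with corresponding $x$ and $(t_v)$. If some $t_v$ is zero, then $0\in H(x)$ and $y\in K$. Otherwise, $Y\subseteq\Gamma(x)$ and $y\in\Gamma(x)$. This proves \eqref{U1}.

Now let $v\in Y\setminus K$ and $\pm y\in U(Y)$. There are $x,x'$ and $t,t'\ge0$ with $y,tv\in H(x)$ and $-y,t'v\in H(x')$. Then $H(x+x')$ contains $0$ and $(t+t')v$, so that $(t+t')v\in K$. This forces $t=t'=0$. Hence $0\in H(x)\cap H(x')$ and $\pm y\in K$.
\end{proof}

We call a finite set $Y$ {\em admissible} if $K\subseteq\cone Y\subseteq\Gamma(x)$ for some $x\in\dom G$. For such a set the term $K$ in \eqref{U1} is redundant:
\begin{equation}\label{U2}
 U(Y)=\bigcup\{\Gamma(x)\mid x\in\dom G,\ Y\subseteq\Gamma(x)\}.
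\end{equation}
Consequently, $\cone Y\subseteq U(Y)$, and $Y\cup\{y\}$ is admissible for every $y\in U(Y)$. In the terminology of \cite{Ldesign}, \eqref{U2} says that $U$ agrees with the value function of $\Gamma$ on admissible sets. This allows us to adapt \cite[Algorithm 1]{Ldesign}, together with its termination argument by counting faces. Starting from an admissible set $Y$, we proceed as follows.

\begin{description}
\item[Step 1.] If $U(Y)=\cone Y$, return some $\hat x\in\dom G$ with $Y\subseteq\Gamma(\hat x)$.
\item[Step 2.] Otherwise choose $y\in U(Y)\setminus\cone Y$. If $Y\not\subseteq K$, choose it as an extremal direction of $U(Y)\cap L^\perp$. Replace $Y$ by $Y\cup\{y\}$ and go to Step~1.
\end{description}

Generators of $U(Y)$ are obtained by a polyhedral projection onto $\R^q$, for which a P-representation of $\gr H$ suffices. Since $x$ can be scaled, the vector $\hat x$ in Step~1 is found by solving the linear system
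\[
 x\in\dom G,\qquad t_vv\in H(x),\quad t_v\ge1\qquad(v\in Y\setminus D).
\]

\begin{proposition}\label{prop_alg}
For every admissible input $Y$, the procedure executes Step~2 at most $(m+2)^{q+1}+1$ times and returns some $\hat x\in M$ with $Y\subseteq\Gamma(\hat x)$. If $F$, $C$ and $Y$ are rational, all choices can be made rational.
\end{proposition}
\begin{proof}
All sets $Y$ which occur are admissible. If $Y\not\subseteq K$, then by Proposition~\ref{prop_U} the cone $U(Y)\cap L^\perp$ is pointed, and its extremal directions together with $L$ generate $U(Y)$. As $L\subseteq\cone Y$, the choice in Step~2 is possible. If $Y\subseteq K$, then $\cone Y=K$ and the chosen vector lies outside $K$. So this case occurs at most once.

Consider $k$ executions of Step~2 with $Y\not\subseteq K$. Let $Y^1\subseteq\dots\subseteq Y^k$ be the current sets and $y^1,\dots,y^k$ the chosen vectors. There is some $x$ with $Y^k\cup\{y^k\}\subseteq\Gamma(x)$, and \eqref{U2} gives
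\[
 L+\R_+y^j\subseteq\Gamma(x)\subseteq U(Y^j),\qquad j=1,\dots,k.
\]
The set $L+\R_+y^j$ is a face of $U(Y^j)$ and therefore a face of $\Gamma(x)$. These faces are distinct, because $y^j\notin\cone Y^j\supseteq L+\R_+y^i$ for $i<j$. Proposition~\ref{prop_Gamma} yields $k\le(m+2)^{q+1}$.

At termination, every $x$ with $Y\subseteq\Gamma(x)$ satisfies $\cone Y\subseteq\Gamma(x)\subseteq U(Y)=\cone Y$. Hence $\hat x\in M$. For rational data, all cones and linear systems involved are rational by induction.
\end{proof}

Let $Y_K$ be a finite generating set of $K$. It is admissible by Proposition~\ref{prop_K}. We define the polyhedral convex cone
\begin{equation}\label{W}
 W:=U(Y_K)=\bigcup\{\Gamma(x)\mid x\in\dom G,\ K\subseteq\Gamma(x)\}.
\end{equation}
It does not depend on the choice of $Y_K$, and we have $K\subseteq W\subseteq R$.

\begin{theorem}\label{thm_union}
For every problem \eqref{P},
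\[
 \bigcup_{x\in M}\Gamma(x)=W.
\]
In particular, a conic minimizing direction exists whenever $\dom G\neq\{0\}$.
\end{theorem}
\begin{proof}
The inclusion $\subseteq$ follows from Proposition~\ref{prop_K} and \eqref{W}. For $y\in W$, the set $Y_K\cup\{y\}$ is admissible, and Proposition~\ref{prop_alg} provides $\hat x\in M$ with $y\in\Gamma(\hat x)$. In particular, $M\ne\emptyset$. If $0\in M$, then $\Gamma(x)=D$ for all $x\in\dom G$, and hence $M=\dom G$.
\end{proof}

The cone $K$ can have many generators. We close this section with a description of $W$ which avoids them. With reference to \eqref{Hrep}, let
\begin{align*}
 J&:=\{i\mid A_ix=0\text{ for all } x \text{ with } Ax\ge0\},\\
 I&:=\{i\in J\mid B_iv=0\text{ for some } v\in K\setminus D\}.
\end{align*}

\begin{proposition}\label{prop_W}
We have $K=\{y\mid B_iy\ge0\text{ for all } i\in J\}$ and
\begin{equation}\label{W2}
 W=\{y\in\R^q\mid\exists x\in\R^n:\ Ax+By\ge0,\ A_ix\ge0\text{ for all } i\in I\}.
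\end{equation}
\end{proposition}
\begin{proof}
The condition $0\in H(x)$ reads $Ax\ge0$. Thus $B_iy\ge0$ for $y\in K$ and $i\in J$. Choose $z$ with $Az\ge0$ and $A_iz>0$ for all $i\notin J$. If $B_iy\ge0$ for all $i\in J$, then $0,y\in H(sz)$ for large $s$. This proves the first claim.

Let $K\subseteq\Gamma(x)$ and $i\in I$, and take $v\in K\setminus D$ with $B_iv=0$. Since $tv\in H(x)$ for some $t>0$, we get $A_ix\ge0$. Hence $\Gamma(x)=\bigcup_{s\ge0}H(sx)$ is contained in the right-hand side of \eqref{W2}.

Conversely, let $(x,y)$ satisfy the inequalities in \eqref{W2}. For $v\in Y_K\setminus D$ and $i\in J$, we have either $B_iv>0$, or $B_iv=0$ and $i\in I$. So for large $t$, the inequality $A_ix+tB_iv\ge0$ holds for all such $v$ and $i$. For this $t$ and large $s$, the set $H(x+sz)$ contains $y$ and all vectors $tv$. Thus $y\in U(Y_K)$.
\end{proof}

The sets $J$ and $I$ are found by at most $m+m^2$ linear programs. Indeed, $i\in J$ belongs to $I$ if and only if the system $v\in K$, $B_iv=0$, $B_jv\le-1$ is solvable for some $j$.

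\section{Existence and computation of conic solutions}

We can now decide which problems have a conic solution.

\begin{theorem}\label{thm_sol}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Problem \eqref{P} has a conic solution.
\item[(ii)] $W=0^+\P$.
\item[(iii)] Every $y\in0^+\P$ belongs to $G(x)+C$ for some $x$ with $A_ix\ge0$ for all $i\in I$.
\end{enumerate}
Finitely many polyhedral projections and linear programs suffice to decide these conditions and, if they hold, to compute a conic solution. This solution can be chosen rational if $F$ and $C$ are rational.
\end{theorem}
\begin{proof}
Since $W\subseteq R=0^+\P$, (ii) and (iii) are equivalent by Proposition~\ref{prop_W}.

Let $(\bar X,\hat X)$ be a conic solution. The convex cone $W$ contains $D$ and, by Theorem~\ref{thm_union}, all $\Gamma(x)$ with $x\in\hat X$. Proposition~\ref{prop_inf} yields $R\subseteq W$, which is (ii).

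Conversely, compute a V-representation
\[
 \P=\conv\{v_1,\dots,v_k\}+\cone\{d_1,\dots,d_l\}.
\]
Condition (ii) amounts to the linear feasibility problems $d_j\in W$. Assume that it holds. For each $d_j\notin D$, Proposition~\ref{prop_alg} with input $Y_K\cup\{d_j\}$ gives $\hat x_j\in M$ with $d_j\in\Gamma(\hat x_j)$. We have $\hat x_j\ne0$, as $\Gamma(0)=D$. The set $\hat X$ of these directions satisfies the second condition of Proposition~\ref{prop_inf}.

Now replace $C$ by $R$. The upper image does not change, and $G(x)+R\subseteq R=G(0)+R$ for all $x$. So Theorem~\ref{thm_known} provides $R$-minimizers $\bar x_i$ of $F$ with $v_i\in F(\bar x_i)+R$. The set $\bar X$ of these points satisfies the first condition of Proposition~\ref{prop_inf}. Thus $(\bar X,\hat X)$ is a conic solution. All steps preserve rationality.
\end{proof}

In particular, a conic solution exists in both extreme cases $K=D$ and $K=R$. In the first case, one does not have to choose between the two concepts.

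\begin{corollary}
If \eqref{P} has an ordinary solution, then it has an ordinary solution which is also a conic solution.
\end{corollary}
\begin{proof}
We have $K=D$, and \eqref{W} gives $W=R$. Let $(\bar X,\hat X)$ be the conic solution constructed above, and let $\bar x\in\bar X$. The set of all $x$ with $F(x)+C\supseteq F(\bar x)+C$ is a convex polyhedron, because it suffices to test the points of a V-representation of $F(\bar x)+C$. Restricting $F$ to this set leaves $D$ unchanged and does not enlarge $K$. By Theorem~\ref{thm_known}, the restriction has a $C$-minimizer $x'$, which is also a $C$-minimizer of $F$. As $\bar x$ is an $R$-minimizer, $F(x')+R=F(\bar x)+R$.

The same argument for $G$ replaces each $\hat x\in\hat X$ by a $C$-minimizer $x''$ of $G$ with $\Gamma(x'')=\Gamma(\hat x)\ne D$, so that $x''\neq0$. By Proposition~\ref{prop_inf}, the new pair is again a conic solution.
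\end{proof}

Ordinary solvability depends only on $D$ and $K$. The next example shows that conic solvability is not determined by $D$, $K$ and $R$.

\begin{example}
Let $C=\R^2_+$ and, as in \cite[Example 17]{HL}, let $\gr F\subseteq\R^2\times\R^2$ be the cone generated by
\[
 (1,0,2,-1),\quad(1,0,0,0),\quad(0,1,-1,2),\quad(0,0,1,0),\quad(0,0,0,1).
\]
Then $F=G=H$, and an H-representation is (see \cite[Example 5.5]{Lnat})
\[
 x_1\ge0,\quad x_2\ge0,\quad x_2+y_1\ge0,\quad x_1-2x_2+y_2\ge0,\quad -3x_2+y_1+2y_2\ge0.
\]
We find
\[
 D=\R^2_+,\qquad K=\cone\{(2,-1),(0,1)\},\qquad R=\cone\{(2,-1),(-1,2)\}.
\]
The vector $v=(2,-1)$ shows that the last inequality has its index in $I$. Hence $x_2=0$ in \eqref{W2}, and $W=K\ne R$. This confirms that there is no conic solution. However, $\Gamma(1,0)=W$. So $(1,0)$ is a conic minimizing direction, which corrects the closing sentence of that example in \cite{HL}.

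Now add the generator $(0,1,2,-1)$ to the graph. This changes neither $D$ nor $R$. Since $y_1+y_2\ge x_2$ on the new graph, $0\in H(x)$ still implies $x_2=0$, and $K$ is unchanged as well. But now $\Gamma(0,1)=R$. Thus $W=R$ and a conic solution exists, although $F$ has no $C$-minimizer.
\end{example}

\section{The set of conic minimizers}

The $C$-minimizers of $G$ form a semilinear set, since they are defined by a quantified formula in linear inequalities. The definition of $M$ involves products of variables and only shows that $M$ is semialgebraic. In view of the preceding sections, one might expect $M$ to be semilinear nevertheless. We show that this fails completely for $q=3$.

The first step is to encode any number of linear fractional objectives in one three-dimensional cone.

\begin{proposition}\label{prop_frac}
Let $X\subseteq\R^n$ be a polyhedral convex cone, let $\rho\ge2$ and $k\geq1$, and let $a_1,\dots,a_k,b_1,\dots,b_k$ be linear forms such that
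\begin{equation}\label{ab}
 0\le\rho\,a_i(x)<b_i(x)\le\rho\,b_j(x)\qquad\text{for all } i,j \text{ and all } x\in X\setminus\{0\}.
\end{equation}
Set $f_i:=a_i/b_i$. There is a problem \eqref{P} with $q=3$, $C=\R^3_+$, $F=G$, $\dom F=X$, $K=D$ and an upper image without lines such that, for $x,x'\in X\setminus\{0\}$,
\begin{equation}\label{order}
 \Gamma(x)\subseteq\Gamma(x')\iff f_i(x)\le f_i(x')\text{ for all } i.
\end{equation}
For rational data, an H-representation of $\gr F$ can be computed in polynomial time from an H-representation of $X$.
\end{proposition}
\begin{proof}
We write $y=(y_0,y_1,y_2)$ and set
\[
 \gamma_j:=(1,j,j^2),\qquad e:=(0,0,1),\qquad D_0:=\cone\{\gamma_0,\dots,\gamma_k,e\}.
\]
We use the ordering cone $C=\cone\{\gamma_0,\gamma_1,e\}$, which becomes $\R^3_+$ after a fixed unimodular change of coordinates. For $i=1,\dots,k$, the linear forms
\[
 \lambda_i(y):=iy_0-y_1,\quad \mu_i(y):=y_1-(i-1)y_0,\quad h_i(y):=y_2-(2i-1)y_1+i(i-1)y_0
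\]
satisfy
\begin{equation}\label{basis}
 y=\lambda_i(y)\gamma_{i-1}+\mu_i(y)\gamma_i+h_i(y)e.
\end{equation}
Let $F(x):=\emptyset$ for $x\notin X$. For $x\in X$, let $F(x)$ consist of all $y$ with $0\le y_1\le ky_0$ and
\begin{equation}\label{Fdef}
 h_i(y)+a_i(x)\ge0,\qquad \min\{\lambda_i(y),\mu_i(y)\}+\rho\,(h_i(y)+a_i(x))\ge b_i(x)
\end{equation}
for all $i$. Then $\gr F$ is a polyhedral convex cone. For fixed $x\in X$ we omit the argument of $a_i$ and $b_i$ and put $v_i:=b_i(\gamma_{i-1}+\gamma_i)-a_ie$.

(i) {\em We have $D_0\subseteq F(0)$.} Clearly $e\in F(0)$. For $y=\gamma_j$, the numbers $\lambda_i(y)$ and $\mu_i(y)$ are integers with sum $1$. If $-\delta\le0$ is the smaller one, then $h_i(y)=\delta(\delta+1)$. Hence \eqref{Fdef} holds for $x=0$.

(ii) {\em We have $v_j\in F(x)$ for all $j$.} The inequalities $0\le y_1\le ky_0$ are obvious. With $\delta:=|i-j|$ we compute
\[
 \min\{\lambda_i(v_j),\mu_i(v_j)\}=(1-2\delta)b_j,\qquad h_i(v_j)=2\delta^2b_j-a_j.
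\]
For $\delta=0$, both conditions in \eqref{Fdef} hold with equality. For $\delta\ge1$, \eqref{ab} gives $h_i(v_j)\ge0$ and
\[
 (1-2\delta)b_j+\rho\,(2\delta^2b_j-a_j+a_i)\ge2\delta(\rho\delta-1)b_j\ge\rho\,b_j\ge b_i.
\]

(iii) {\em We have $F(x)\subseteq D_0+\cone\{v_1,\dots,v_k\}$.} Let $y\in F(x)$. Since $0\le y_1\le ky_0$, there is an index $i$ with $\lambda_i(y),\mu_i(y)\ge0$. If $h_i(y)\ge0$, then $y\in D_0$ by \eqref{basis}. Otherwise $h_i(y)=-\theta a_i$ for some $\theta\in(0,1]$, and
\[
 \min\{\lambda_i(y),\mu_i(y)\}\ge b_i-\rho(1-\theta)a_i\ge\theta b_i.
\]
Now \eqref{basis} shows $y-\theta v_i\in\cone\{\gamma_{i-1},\gamma_i\}$.

It follows that $\dom F=X$ and $F(0)=D_0\supseteq C$. Hence $F=G=H$ and $D=D_0$. Moreover, for $x\in X\setminus\{0\}$,
\[
 \Gamma(x)=D_0+\cone\{w_1(x),\dots,w_k(x)\},\qquad w_i(x):=\gamma_{i-1}+\gamma_i-f_i(x)e.
\]
As $0\le f_i<1/2$, all generators have nonnegative coordinates, and so $\P$ contains no line. By \eqref{ab} and \eqref{Fdef}, $0\notin F(x)$ for $x\ne0$. Thus $K=D$.

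The implication $\Leftarrow$ in \eqref{order} follows from $e\in D_0$. For the converse, consider the linear form $y\mapsto h_i(y)+\frac12f_i(x')y_0$. It is nonnegative on $D_0$, and its value at $w_j(x')$ is $2(i-j)^2-f_j(x')+f_i(x')\ge0$. Hence it is nonnegative on $\Gamma(x')$. Its value at $w_i(x)$ is $f_i(x')-f_i(x)$.
\end{proof}

The second step is to show that the comparison of linear fractional objectives can evaluate polynomials. Recall that a feasible point is {\em dominated} if another feasible point is at least as good in all objectives and better in one of them.

\begin{theorem}\label{thm_univ}
Let $S\subseteq[0,1]^r$, $r\geq1$, be semialgebraic. There is a problem \eqref{P} with $q=3$, $C=\R^3_+$, $K=D$ and an upper image without lines such that
\[
 \Phi:=\cone(\{1\}\times[0,1]^r\times\{0\})
\]
is a face of $\dom G\subseteq\R\times\R^r\times\R^{n-r-1}$ and the conic minimizing directions in $\Phi$ are exactly the vectors $t(1,u,0)$ with $t>0$ and $u\in S$. If $S$ is defined by rational polynomials, the problem can be chosen rational.
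\end{theorem}
\begin{proof}
The set $[0,1]^r\setminus S$ is a finite union of subsets of the cube described by polynomial equations and strict inequalities. An equation is a pair of weak inequalities. Finitely many polynomials are positive if and only if they are nonnegative and their product is positive. So there are polynomials $g_\nu$ and finite sets $P_\nu$ of polynomials, all of degree at most $d$, say, with
\begin{equation}\label{compl}
 [0,1]^r\setminus S=\bigcup_{\nu=1}^N\{u\in[0,1]^r\mid g_\nu(u)>0,\ p(u)\ge0\text{ for all } p\in P_\nu\}.
\end{equation}
We introduce a variable $z_{\nu,\alpha}$ for every $\nu$ and every multi-index $\alpha\in\mathbb N_0^r$ with $|\alpha|\le d$. For $p=\sum_\alpha p_\alpha u^\alpha$ let $\ell_{\nu,p}(z):=\sum_\alpha p_\alpha z_{\nu,\alpha}$. Let $T$ be the polytope of all $(u,z)$ with coordinates in $[0,1]$ and
\[
 \ell_{\nu,p}(z)\ge0\qquad\text{for all }\nu\text{ and all } p\in P_\nu.
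\]
On $T$ we maximize the objectives
\begin{equation}\label{obj}
 \pm u_j,\qquad \pm\frac{u_j+z_{\nu,\alpha+\varepsilon_j}}{1+z_{\nu,\alpha}}\quad(|\alpha|<d),\qquad \ell_{\nu,g_\nu}(z),
\end{equation}
where both signs and all $j$ and $\nu$ are used, and $\varepsilon_j$ is the $j$-th unit multi-index.

Let $u\in[0,1]^r$, so that $(u,0)\in T$. A point $(u',z)\in T$ is at least as good as $(u,0)$ in the first two groups of objectives if and only if it has the same values there. This means $u'=u$ and $z_{\nu,\alpha+\varepsilon_j}=u_jz_{\nu,\alpha}$ for all indices, that is,
\[
 u'=u\qquad\text{and}\qquad z_{\nu,\alpha}=u^\alpha z_{\nu,0}\quad\text{for all }\nu,\alpha.
\]
In this case $\ell_{\nu,p}(z)=z_{\nu,0}\,p(u)$. Hence, if $(u',z)$ dominates $(u,0)$, then $z_{\nu,0}\,g_\nu(u)>0$ for some $\nu$. It follows that $z_{\nu,0}>0$, and $u$ lies in the $\nu$-th set of \eqref{compl}. Conversely, let $u$ lie in this set. Put $z_{\nu,\alpha}:=u^\alpha$ and let all other entries of $z$ be zero. Then $(u,z)$ belongs to $T$ and dominates $(u,0)$. Thus $(u,0)$ is undominated if and only if $u\in S$.

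Choose an integer $\kappa>2$ which exceeds the sum of the absolute values of the coefficients of each $g_\nu$. Every objective $\varphi$ in \eqref{obj} satisfies $|\varphi|<\kappa$ on $T$. We replace it by $(\varphi+\kappa)/(4\kappa)$, which does not affect domination. The new objectives are linear fractional, with values in $(0,1/2)$ and with the same denominators, which lie in $[1,2]$. After homogenization, their numerators and denominators satisfy \eqref{ab} with $\rho=2$ on $X:=\cone(\{1\}\times T)$.

We apply Proposition~\ref{prop_frac}. By \eqref{order} and $\Gamma(0)=D$, the conic minimizing directions are the positive multiples of the vectors $(1,u,z)$ with $(u,z)\in T$ undominated. Finally, $\Phi$ is the face of $X$ on which the nonnegative form $\sum_{\nu,\alpha}z_{\nu,\alpha}$ vanishes.
\end{proof}

For instance, for every algebraic number $\xi\in[0,1]$ there is a rational problem such that $(1,\xi,0)$ is, up to scaling, the only conic minimizing direction in $\Phi$. The passage to a face is essential here, because by Proposition~\ref{prop_alg} the whole set $M\setminus\{0\}$ of a rational problem contains rational vectors whenever it is nonempty.

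The construction also has an algorithmic consequence. Let $\exists\R$ be the class of decision problems which reduce in polynomial time to the existential theory of the reals. We use two known facts. It is $\exists\R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution in $[1/2,2]^r$ \cite{AAM}. A problem belongs to $\exists\R$ if its positive instances have real certificates which a real RAM can verify in polynomial time \cite{EHM}.

\begin{corollary}
Let $q=3$ and $C=\R^3_+$. Given a rational H-representation of $\gr F$ and a rational vector $c$, it is $\exists\R$-complete to decide whether some conic minimizing direction $\hat x$ satisfies $c^T\hat x=0$. Hardness holds even if $K=D$, the upper image contains no line, and $c^Tx\ge0$ on $\dom G$.
\end{corollary}
\begin{proof}
In a system as above, substitute $\xi_j=(1+3u_j)/2$ and let $g$ be the sum of the squared residuals. Apply the proof of Theorem~\ref{thm_univ} to $S=\{u\in[0,1]^r\mid g(u)=0\}$, with $N=1$, $g_1=g$, $P_1=\emptyset$ and $d=4$. The construction takes polynomial time, and $\Phi$ contains a conic minimizing direction if and only if $S\ne\emptyset$. This proves hardness.

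For membership, note that three Fourier--Motzkin steps yield \eqref{Hrep} in polynomial time. Given $(\hat x,\hat y)\in\gr H$ with $\hat x\ne0$ and $c^T\hat x=0$, one further step yields an H-representation of $\Gamma(\hat x)$. Since $q=3$, a real RAM finds a generating set $Y$ of this cone in polynomial time. By Propositions~\ref{prop_K} and~\ref{prop_U}, $\hat x\in M$ is equivalent to $U(Y)\subseteq\Gamma(\hat x)$. The cone $U(Y)$ has a P-representation of polynomial size. Therefore the inclusion is certified by one vector of Farkas multipliers for each inequality of $\Gamma(\hat x)$.
\end{proof}

Finally, we show that, in the setting of \cite{HL}, the dimension three is the smallest possible. The result is a counterpart of the theorem of Choo and Atkins \cite{CA} that a linear fractional program with two objectives has a semilinear efficient set.

\begin{proposition}
Let $q=2$, let $C$ have nonempty interior and let $\P$ contain no line. Then $M$ is semilinear.
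\end{proposition}
\begin{proof}
Choose coordinates such that $y_1>0$ on $R\setminus\{0\}$, and put $\sigma(y):=y_2/y_1$. The cone $\Gamma(x)$ is determined by the minimum $\sigma_-(x)$ and the maximum $\sigma_+(x)$ of $\sigma$ on $\Gamma(x)\setminus\{0\}$. Let $Z$ be the set of all $(x,y,y')$ with
\[
 x\in\dom G,\qquad y,y'\in(H(x)\cup D)\setminus\{0\},\qquad\sigma(y)=\sigma_-(x),\qquad\sigma(y')=\sigma_+(x).
\]
By Proposition~\ref{prop_Gamma}, $Z$ projects onto $\dom G$.

We claim that $Z$ is semilinear. For $y\in D\setminus\{0\}$, the equation $\sigma(y)=\sigma_-(x)$ holds if and only if $y_2=\sigma_-(0)y_1$ and $w_2\ge\sigma_-(0)w_1$ for all $w\in H(x)$. This is a semilinear condition. For $y\in H(x)\setminus\{0\}$, it holds if and only if the form $w\mapsto y_1w_2-y_2w_1$ is nonnegative on $H(x)$. As the form vanishes at $y$, it suffices to test the generators of the tangent cone of $H(x)$ at $y$. This cone depends only on the set of active inequalities in \eqref{Hrep}. So for each active set we obtain finitely many linear inequalities in $y$. The same reasoning applies to $y'$, and the claim follows.

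Partition $Z$ into finitely many relatively open convex semilinear sets, and let $Z'$ be one of them. Suppose that $(x,y,y')$ and $(\tilde x,\tilde y,\tilde y')$ are distinct elements of $Z'$ with $x\in M$ and $\sigma(y)=\sigma(\tilde y)$. The line through them meets $Z'$ in an open interval. Along this interval, $\sigma_-$ is constant, and $\sigma_+$ is linear fractional with positive denominator, hence constant or strictly monotone. The second alternative contradicts $x\in M$. Thus $\Gamma(\tilde x)=\Gamma(x)$ and $\tilde x\in M$.

Consequently, a triple in $Z'$ satisfies $x\in M$ if and only if $\sigma(y)$ belongs to
\[
 \Sigma:=\{\sigma(\tilde y)\mid(\tilde x,\tilde y,\tilde y')\in Z',\ \tilde x\in M\}.
\]
The set $\Sigma\subseteq\R$ is semialgebraic and therefore a finite union of points and intervals. Since $y_1>0$, the condition $\sigma(y)\in\Sigma$ is semilinear. Projecting onto $x$ and taking the union over all $Z'$ completes the proof.
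\end{proof}

\section{Conclusions}

The lack of convexity observed in \cite{HL} does not prevent a linear theory of conic solutions. The conic minimizers reach a polyhedral convex cone $W$ with
\[
 G(0)+C\ \subseteq\ K\ \subseteq\ W\ \subseteq\ 0^+\P.
\]
Ordinary solutions exist if and only if the first inclusion is an equation. Conic solutions exist if and only if the last one is, which is a strictly weaker requirement. They are computed with the same tools as ordinary solutions.

The nonlinearity lies in the set of all conic minimizers, whose intersections with faces of the domain realize arbitrary bounded semialgebraic sets when $q=3$. A solution in the complete lattice sense needs only enough minimizers to generate the upper image. For conic minimality, this is what separates a task of linear programming from one of real algebraic geometry.

\end{document}
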